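# Shallow Networks, Hollow Stars, and the Limit of the Optimal SVM Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousquet, Hanneke, Moran and Zhivotovskiy (2020) proved that halfspaces can be learned by halfspaces from the optimal number of examples, with no factor $\log\frac1\varepsilon$. We show that this fails for ReLU networks with one hidden layer, and that over-parameterization does not repair it. Suppose the target has $k\ge 8$ hidden neurons and $n\ge 6$ inputs, and the learner must return a one-hidden-layer network with $m\ge k$ neurons. Then the sample complexity is
$$\Theta\left(\frac{nk}{\varepsilon}\log\frac k\varepsilon+\frac1\varepsilon\log\frac1\delta\right),$$
with constants independent of $m$. The weights are unrestricted, and $m$ may be any function of $n,k,\varepsilon,\delta$.

In contrast, a second hidden layer of six neurons replaces $\log\frac k\varepsilon$ by $\log k$, which is optimal among all learners. Depth therefore lowers the sample complexity even when the target is itself a small shallow network. At every depth other than one hidden layer, a width independent of $\varepsilon$ and $\delta$ suffices for optimal learning.

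## 1. Introduction

A class of VC dimension $d$ can be PAC learned from $\Theta\big(\frac d\varepsilon+\frac1\varepsilon\log\frac1\delta\big)$ examples (Hanneke, 2016). The classical bound for empirical risk minimization (ERM) has an extra factor $\log\frac1\varepsilon$ in the first term. Bousquet et al. (2020) studied when a *proper* learner can avoid this factor. They showed that a finite projection number is sufficient, a bound later sharpened by Hanneke and Shaeiri (2026), and that large *hollow stars* are an obstruction. They also proved that SVM is an optimal proper learner for halfspaces.

It is natural to ask whether the SVM theorem extends from one linear unit to a layer of them. For networks, strict properness is an artificial requirement, since one usually trains a network much wider than the target. The relevant question is whether *some* width suffices. There is reason to expect that it does. A vote of only three ERMs is an optimal learner, and wide shallow networks are universal approximators. For threshold activations the answer is indeed positive (Proposition 6).

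For ReLU networks we prove that the answer is negative. Whatever the width, no learner improves by more than a constant factor on an arbitrary ERM of the target's own width. Figure 1 summarizes the bounds.

| Target | Output | Sample complexity | Source |
|---|---|---|---|
| Halfspace | Halfspace | $\Theta\big(\frac n\varepsilon+\frac1\varepsilon\log\frac1\delta\big)$ | Bousquet et al. (2020) |
| One hidden layer, width $k$ | Any classifier | $\Theta\big(\frac{nk}\varepsilon\log k+\frac1\varepsilon\log\frac1\delta\big)$ | Hanneke (2016), Csikós et al. (2019) |
| One hidden layer, width $k$ | One hidden layer, any width $m\ge k$ | $\Theta\big(\frac{nk}\varepsilon\log\frac k\varepsilon+\frac1\varepsilon\log\frac1\delta\big)$ | **Theorem 7** |
| One hidden layer, width $k$ | Two hidden layers, widths $3k$ and $6$ | $\Theta\big(\frac{nk}\varepsilon\log k+\frac1\varepsilon\log\frac1\delta\big)$ | Theorem 5 |

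*Figure 1: Realizable PAC learning in $\mathbb R^n$, for $n\ge6$ and $k\ge8$.*

**Notation.** Let $\sigma(t)=\max\{t,0\}$, let $\phi(t)=\sigma(t)-\sigma(t-1)$ be the ramp from $0$ to $1$, and set $\operatorname{sign}(0)=+1$. Write $[N]=\{1,\dots,N\}$. A *shallow network of width $m$* is a function
$$f(x)=c_0+\sum_{j=1}^m c_j\,\sigma(a_j(x)),$$
where $c_j\in\mathbb R$ and the $a_j:\mathbb R^n\to\mathbb R$ are affine. The classifiers $\operatorname{sign}f$ form the class $\mathbb C_{n,m}$. Given a distribution $\mathcal P$ and a target $h^\star$, let $\operatorname{er}(h)=\mathcal P(h\ne h^\star)$.

**Definition 1.** For classes $\mathbb C$ and $\mathbb H$, let $\mathcal M(\mathbb C,\mathbb H;\varepsilon,\delta)$ be the least $s$ for which some (possibly randomized) learner with outputs in $\mathbb H$ has the following guarantee. For all $\mathcal P$ and all $h^\star\in\mathbb C$, given $s$ i.i.d. labeled examples, its error is at most $\varepsilon$ with probability at least $1-\delta$.

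The lower bounds of Bousquet et al. concern $\mathbb H=\mathbb C$. For $\mathcal M(\mathbb C_{n,k},\mathbb C_{n,m};\varepsilon,\delta)$ with arbitrary $m$, we know of no earlier lower bound beyond the one given by the VC dimension.

Classical depth separations exhibit a deep target that small networks of lower depth cannot approximate (Eldan and Shamir, 2016; Telgarsky, 2016; Daniely, 2017; see Safran, 2026, for a recent hierarchy). The closest statistical result is due to Parkinson et al. (2024). They obtain an exponential gap in sample complexity between norm-regularized learning rules with one and two hidden layers, again for targets that are expensive to approximate with one layer. Our gap is logarithmic, which is the largest possible here. It holds for all learning rules, and for targets that the shallow learner can represent exactly with a tiny fraction of its neurons.

**Structure of the paper and main contributions**

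- Section 2 introduces *thick hollow stars*, which give lower bounds when the output class is larger than the target class.
- Section 3 gives the upper bounds. These are short consequences of known results.
- Section 4 contains the main result: a thick hollow star in $\mathbb R^5$ against shallow networks of any prescribed width, and the resulting tight bound.
- Section 5 draws consequences for stable compression, large-margin networks and ensembles.

## 2. Thick hollow stars

A hollow star is an unrealizable sample that becomes realizable when any one label is flipped. We replace its points by finite blocks. Unrealizability is then too weak a requirement, because a single mistake in a large block costs very little. We ask instead that every available hypothesis lose a constant fraction of a block in total.

**Definition 2 (Thick hollow stars).** Let $L+1\ge N$ and $\gamma>0$. A *$(q,N,L,\gamma)$-star* for $(\mathbb C,\mathbb H)$ consists of pairwise disjoint nonempty finite sets $D_{r,b}$, for $r\in[q]$ and $b\in[L+1]$, together with a labeling $y$ of their union. Let $e_{r,b}(h)$ be the fraction of $D_{r,b}$ on which $h\ne y$. We require:

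1. For every $\mathbf i\in[N]^q$, some $h_{\mathbf i}\in\mathbb C$ agrees with $y$ on all blocks $D_{r,b}$ with $b\ne i_r$.
2. For every $h\in\mathbb H$ and every $r\in[q]$, we have $\sum_b e_{r,b}(h)\ge\gamma$.

We call $r$ the *copy*, and the first $N$ blocks of a copy its *arms*. An ordinary hollow star of size $N\geq 3$ is the case of singleton blocks with $\mathbb H=\mathbb C$, $q=\gamma=1$ and $L=N-1$.

The next lemma adapts the coupon collector argument of Bousquet et al. (2020), which in turn follows Daniely and Shalev-Shwartz (2014). It is proved in Appendix A.

**Lemma 3.** Suppose $(\mathbb C,\mathbb H)$ has a $(q,N,L,\gamma)$-star with $N\ge6$. Consider any learner with outputs in $\mathbb H$ and any sample size $s\le\frac14qL\ln N$. There are a finitely supported distribution and a target in $\mathbb C$ for which
$$\Pr\left(\operatorname{er}(\hat h)>\frac{\gamma}{16L}\right)\ge\frac17 .$$

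## 3. Upper bounds

We first record the standard bounds. The proofs for this section are in Appendix B.

**Lemma 4.** For $n\ge4$ and $k\ge2$, the VC dimension of $\mathbb C_{n,k}$ is $\Theta(nk\log k)$. Every ERM over $\mathbb C_{n,k}$ has sample complexity $O\big(\frac{nk}\varepsilon\log\frac k\varepsilon+\frac1\varepsilon\log\frac1\delta\big)$.

To remove the logarithm we use the following theorem of Rawal and Zhivotovskiy (2026). Its in-expectation form is due to Aden-Ali et al. (2024).

> **Majority-of-three.** Fix an ERM rule for a class of VC dimension $d$, and run it on three independent realizable samples of size $O\big(\frac d\varepsilon+\frac1\varepsilon\log\frac1\delta\big)$. With probability at least $1-\delta$, the majority vote of the three outputs has error at most $\varepsilon$.

A second hidden layer can imitate the vote.

> **Algorithm $\mathbb A$**
> 1. Split the sample into four equal parts.
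> 2. Run a fixed ERM rule on each of the first three, obtaining networks $f_1,f_2,f_3$ of width $k$.
> 3. For $t\in\mathbb N$ put $h_t=\operatorname{sign}\big(\sum_{i=1}^3\phi(1+tf_i)-\frac32\big)$.
> 4. Return $h_t$ for the least $t$ such that $h_t,h_{t+1},\dots$ all agree with the majority vote on the fourth part.

**Theorem 5.**

(a) Algorithm $\mathbb A$ returns a ReLU network with hidden layers of widths $3k$ and $6$. For $k\ge2$, it learns $\mathbb C_{n,k}$ from $O\big(\frac{nk}\varepsilon\log k+\frac1\varepsilon\log\frac1\delta\big)$ examples.

(b) Let $\mathbb C$ be the class computed by any fixed ReLU architecture, and let $d$ be its VC dimension. Then $\mathbb C$ is learnable from $O\big(\frac d\varepsilon+\frac1\varepsilon\log\frac1\delta\big)$ examples by networks with two hidden layers, or any larger number, whose width depends only on the architecture.

The next proposition marks the boundary of the lower bound that follows. That bound needs the linear pieces of the target's activation, and it needs the width to be bounded before the data are seen.

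**Proposition 6.**

(a) Replace $\sigma(t)$ by $\mathbf 1[t\ge0]$ in both the target and the output. Then shallow networks of width $k$ are learnable by shallow networks of a width depending only on $k$, from $O_k\big(\frac n\varepsilon+\frac1\varepsilon\log\frac1\delta\big)$ examples.

(b) The class $\mathbb C_{n,k}$ is learnable with optimal sample complexity by a learner with outputs in $\bigcup_m\mathbb C_{n,m}$, whose width depends on the numerical values of the sample.

## 4. Lower bounds

**Theorem 7.** For all $n\ge6$, $m\ge k\ge8$, $\varepsilon\in(0,1/8)$ and $\delta\in(0,1/100)$,
$$\mathcal M(\mathbb C_{n,k},\mathbb C_{n,m};\varepsilon,\delta)=\Theta\left(\frac{nk}\varepsilon\log\frac k\varepsilon+\frac1\varepsilon\log\frac1\delta\right).$$
The implied constants are absolute.

The theorem rests on one example of constant size.

**Theorem 8.** For all $N\ge2$ and $m\ge1$, the pair $(\mathbb C_{5,8},\mathbb C_{5,m})$ has a $(1,N,2N+2,\frac1{32})$-star.

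The points of this star depend on $m$, but its four parameters do not. Both proofs are in Appendix C. The construction combines three ideas.

*A staircase.* Suppose a sum $a(u)+b(v)$ is small at all the cells $(i,i)$ and $(i,i-1)$ of the grid $\{0,\dots,N\}^2$. By telescoping, it is also small at the corners $(N,0)$ and $(0,N)$. This is the classical closed-path obstruction for sums of ridge functions (Diliberto and Straus, 1951; Braess and Pinkus, 1993). On the other hand, $\mathbf 1[u\ge i]-\mathbf 1[v\ge i]$ equals $\pm1$ at the corners and vanishes on the whole staircase except at $(i,i-1)$. These $N$ cells will be the arms.

*Separated scales.* A wide network is far from being such a sum. We therefore place three groups of coordinates at scales $1,\lambda,\lambda^2$, and repeat the same labeled picture for many values of $\lambda$. For most $\lambda$ and most points, each neuron is switched on and off by a single group. Up to terms that are affine in one of $u,v$, this forces the network to be additive.

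*A ruler.* Labels constrain signs, whereas the staircase argument needs magnitudes. The third group of coordinates supplies a unit of measurement. It occurs in antipodal pairs, and averaging over a pair makes this unit the same in every cell. Antipodal obstructions also occur in the study of decision regions of threshold networks (Gibson, 1996).

## 5. Stable compression and other analogues of SVM

Bousquet et al. (2020) analyze SVM by proving that a stable compression scheme of size $\ell$ has sample complexity $O\big(\frac\ell\varepsilon+\frac1\varepsilon\log\frac1\delta\big)$. Theorem 7 therefore gives the following.

**Corollary 9.** For $n\ge6$ and $m\ge k\ge8$, the class $\mathbb C_{n,k}$ has no stable compression scheme of bounded size whose reconstruction function takes values in $\mathbb C_{n,m}$.

**Large margins.** Theorem 7 also covers widths bounded by a function $m(s)$ of the sample size: apply it with $m=\max\{k,m(s)\}$. The usual analogue of SVM for infinitely wide shallow networks maximizes the margin under a variation-norm constraint. By Carathéodory's theorem it has a solution with at most $s+1$ neurons (see Bach, 2017). Every rule that returns such a solution pays the logarithm.

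**Ensembles.** A weighted average of the real-valued outputs of shallow networks is again a shallow network. Averaging any prescribed number of networks of prescribed width is thus suboptimal, however they are trained. Voting among three is optimal.

**Other activations.** The lower bound persists if the learner uses any piecewise affine activation with finitely many pieces, continuous or not, or skip connections. Such networks are sums of units $\ell(x)\mathbf 1[a(x)>0]$ with $\ell,a$ affine. On a finite set we can shift $a$ so that it does not vanish, without changing the indicator. The unit then equals $\sigma(Ha+\ell)-\sigma(Ha)$ on that set for large $H$. Since our stars are finite, this only changes $m$ by a factor depending on the number of pieces.

## 6. Remaining gaps and open questions

We have not minimized the five dimensions and eight neurons in Theorem 8. Does the phenomenon already occur in the plane, or for targets with two neurons?

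The hard distribution for width $m$ uses coordinates with $O(m\log(m/\varepsilon))$ bits. Some growth with $m$ is necessary, since a wide enough network represents every labeling of a fixed finite grid. The exact trade-off between width, precision and sample size remains open.

Finally, the proof uses piecewise affine activations in an essential way. We do not know whether a shallow learner with a smooth activation, such as the sigmoid, can be optimal at a width depending only on $n,k,\varepsilon,\delta$.

## Appendix A. Proof of Lemma 3

Draw $\mathbf i$ uniformly from $[N]^q$ and take $h_{\mathbf i}$ as the target. To draw a point, choose uniformly one of the $qL$ blocks $D_{r,b}$ with $b\ne i_r$, and then a uniform point of that block. All observed labels agree with $y$.

Let $Z_r\subseteq[N]$ be the set of arms of copy $r$ that contain no sample point. The likelihood of the sample is the same for every $\mathbf i\in\prod_rZ_r$, and is zero for all other $\mathbf i$. Hence, given the sample and the output $\hat h$, the index $i_r$ is uniform on $Z_r$.

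We claim that $\Pr(|Z_r|\ge2)\ge\frac12$. Fix $\mathbf i$, put $p=1/(qL)\le\frac15$, and let $W=|Z_r|-1$. Then
$$\mathbb EW=(N-1)(1-p)^s\ge(N-1)e^{-2ps}\ge\frac{N-1}{\sqrt N}\ge2 .$$
The indicators that make up $W$ have nonpositive covariances, since $(1-2p)^s\le(1-p)^{2s}$. Thus $\operatorname{Var}W\le\mathbb EW$, and Chebyshev's inequality gives $\Pr(W=0)\le1/\mathbb EW\le\frac12$.

Call copy $r$ *lost* if $\sum_{b\ne i_r}e_{r,b}(\hat h)\ge\gamma/2$. The full sum is at least $\gamma$, and at most one of its terms exceeds half of it. So whenever $|Z_r|\ge2$, copy $r$ is lost with conditional probability at least $\frac12$.

The number $Y$ of lost copies therefore satisfies $\mathbb EY\ge q/4$. Since $Y\le q$, we also have $\mathbb EY\le\frac q8+\frac{7q}8\Pr(Y>q/8)$. It follows that $\Pr(Y>q/8)\ge\frac17$. On this event,
$$\operatorname{er}(\hat h)\ge\frac{Y\gamma}{2qL}>\frac\gamma{16L}.$$
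By averaging, some fixed $\mathbf i$ has the same property. ∎

## Appendix B. Proofs of the upper bounds

**Proof of Lemma 4.** Put $W=(n+1)k+1$ and fix $s\ge W$ points. By Sauer's lemma for halfspaces, the $k$ neurons have at most $(es/(n+1))^{(n+1)k}$ joint activation patterns on these points. For a fixed pattern, the vector of outputs lies in a linear space of dimension at most $W$. Such a space has at most $(es/W)^W$ sign patterns. The growth function therefore satisfies
$$\Pi(s)\le\left(\frac{es}{n+1}\right)^{2W}.$$
Since $W/(n+1)\le k+1$, the inequality $2^s\le\Pi(s)$ forces $s=O(nk\log k)$.

For $s\ge8/\varepsilon$, the probability that some consistent hypothesis has error above $\varepsilon$ is at most $2\Pi(2s)2^{-\varepsilon s/2}$ (Blumer et al., 1989). This gives the ERM bound. Both upper bounds hold for every $n\ge1$.

For the lower bound on the dimension, $\operatorname{sign}\big(-\sum_j\sigma(a_j)\big)$ is positive exactly on $\bigcap_j\{a_j\le0\}$. Intersections of $k$ halfspaces in $\mathbb R^n$ have VC dimension $\Omega(nk\log k)$ for $n\ge4$ (Csikós et al., 2019). ∎

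The remaining proofs use the following observation. Bousquet et al. (2020, Section 6) use the same device for singletons.

**Lemma 10.** Let $h_1,h_2,\dots$ and $g$ be classifiers such that, for each $x$, we have $h_t(x)=g(x)$ for all large $t$. Let $\tau(x)\ge1$ be the least index from which this equality always holds. Put $\hat t=\max_j\tau(X_j)$, where the $X_j$ are $s\ge\frac1\varepsilon\ln\frac1\delta$ independent draws from $\mathcal P$. Then $\mathcal P(h_{\hat t}\ne g)\le\varepsilon$ with probability at least $1-\delta$.

**Proof.** Let $t_0\ge1$ be the least integer with $\mathcal P(\tau>t_0)\le\varepsilon$. Then $\mathcal P(\tau\ge t_0)>\varepsilon$, so $\Pr(\hat t<t_0)\le(1-\varepsilon)^s\le\delta$. If $\hat t\ge t_0$, then $\{h_{\hat t}\ne g\}\subseteq\{\tau>t_0\}$. ∎

Let $g$ be the majority vote of three ERMs. By the majority-of-three theorem and Lemma 10, each applied with $\varepsilon/2$ and $\delta/2$, we obtain an optimal learner from any sequence of admissible outputs that converges pointwise to $g$.

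**Proof of Theorem 5.** (a) For each $x$ and all large $t$, we have $\phi(1+tf_i(x))=\mathbf 1[f_i(x)\ge0]$. Hence $h_t\to g$ pointwise. The first layer of $h_t$ consists of the neurons of $f_1,f_2,f_3$, and each of the three ramps uses two neurons in the second layer.

(b) Fix the activation pattern and the output sign of each of the three networks. This partitions $\mathbb R^n$ into cells on which $g$ is constant. Each cell is defined by weak and strict affine inequalities. The number of cells and the number of inequalities are bounded in terms of the architecture.

In the first layer, represent $a\ge0$ by $\phi(1+ta)$ and $a>0$ by $\phi(ta)$. At each point, these equal the corresponding indicators for all large $t$. For a positive cell whose inequalities are represented by $\psi_1,\dots,\psi_r$, put the neuron $\sigma(\sum_j\psi_j-r+1)$ in the second layer. Output the sum of these neurons minus $\frac12$. The resulting classifiers converge pointwise to $g$. Further layers can pass the nonnegative sum through unchanged. ∎

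**Proof of Proposition 6.** (a) There are finitely many linear threshold functions on $\{0,1\}^k$, and each has a representation that never vanishes there. Hence there is an integer $\beta=\beta(k)$ such that every threshold network of width $k$ has a representation $f$ with $1\le|f|\le\beta$ everywhere.

Train $\beta+2$ ERMs on independent samples and add these representations. The sum has width $(\beta+2)k$, and it has the correct sign wherever at most one ERM errs. Wherever two of them err, the majority of some triple errs. The class has VC dimension $O_k(n)$, by the counting in Lemma 4. The majority-of-three theorem and a union bound over triples now give the claim.

(b) By the partition in the proof of Theorem 5(b), each of the sets $\{g=+1\}$ and $\{g=-1\}$ is an increasing union of compact sets, say $K_t^+$ and $K_t^-$. Shallow networks approximate continuous functions uniformly on compact sets (Leshno et al., 1993). So some shallow network is positive on $K_t^+$ and negative on the disjoint set $K_t^-$. These classifiers converge pointwise to $g$. ∎

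## Appendix C. Proofs of the lower bounds

### C.1 Proof of Theorem 8

**The blocks.** Set
$$M=16m,\qquad B=(N+1)M,\qquad T=16NB^2,\qquad K=12BT,\qquad R=K^2 .$$
Let $I_i=\{iM+1,\dots,(i+1)M\}$ for $0\le i\le N$, and let $\Lambda=\{R^{-1},\dots,R^{-M}\}$. All our points have the form
$$x(u,v,z,\lambda,\rho)=\big(u,\ \lambda,\ \lambda v,\ \rho\lambda^2,\ \rho\lambda^2z\big)\in\mathbb R^5 .$$
This map is injective for $\lambda,\rho\ne0$. The block $D(i,j)$ consists of the points with $u\in I_i$, $v\in I_j$, $\lambda\in\Lambda$, and with $\rho$ and $z$ as in the following table.

| Cell $(i,j)$ | $\rho$ | $z$ | Label |
|---|---|---|---|
| Staircase: $(i,i)$ for $0\le i\le N$, and $(i,i-1)$ for $1\le i\le N$ | $\pm1$ | $I_0\cup I_1$ | $-1$ if $z\in I_0$, and $+1$ if $z\in I_1$ |
| Corner $(N,0)$ | $\pm T$ | $I_0$ | $+1$ |
| Corner $(0,N)$ | $\pm T$ | $I_1$ | $-1$ |

Since $N\ge2$, these are $2N+3$ disjoint blocks. Each has at most $4M^4$ points. The $i$-th arm is $D(i,i-1)$.

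**Property 1.** For $i\in[N]$ define
$$f_i(x)=\phi(x_1-iM)-\phi\big(R^M(x_3-iMx_2)\big)+|x_5|-\big(M+\tfrac12\big)|x_4| .\tag{1}$$
Each of the four terms uses two neurons. On our points $u$ and $v$ are integers and $R^M\lambda\ge1$, so
$$f_i=\mathbf 1[u>iM]-\mathbf 1[v>iM]+|\rho|\lambda^2\big(z-M-\tfrac12\big).$$
The last term is negative for $z\in I_0$ and positive for $z\in I_1$. Its absolute value is at most $TM/R^2<1$.

The difference of indicators is $0$ on every staircase block except $D(i,i-1)$. It is $+1$ on $D(N,0)$ and $-1$ on $D(0,N)$. Thus $\operatorname{sign}f_i$ is correct on every block except the $i$-th arm.

**Property 2.** Fix a shallow network $f$ of width $m$. A *test* consists of:

- a scale $\lambda\in\Lambda$;
- two-element sets $U_i,V_i\subseteq I_i$ for each $0\le i\le N$;
- elements $z_0\in I_0$ and $z_1\in I_1$.

Write $U=\bigcup_iU_i$ and $V=\bigcup_iV_i$. The *test points* are the points of the blocks that have this scale $\lambda$ and satisfy $u\in U$, $v\in V$ and $z\in\{z_0,z_1\}$. Choose all parts of the test independently and uniformly. We show that, with probability at least $\frac12$, the network misclassifies a test point.

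*Step 1: most tests are generic.* On our points, the input to a neuron has the form
$$a(x)=p_0(u)+\lambda p_1(v)+\rho\lambda^2p_2(z),\tag{2}$$
where $p_0,p_1,p_2$ are affine functions of one variable that depend only on the neuron. Write $\|p\|=\max_{[1,B]}|p|$.

Call an integer *exceptional for $p$* if $p$ is nonconstant and the integer is at distance less than $\frac12$ from its root. There is at most one such integer. Every other integer $w\in[1,B]$ satisfies
$$|p(w)|\ge\frac{\|p\|}{3B}.\tag{3}$$
Indeed, the slope of $p$ has absolute value at most $2|p(w)|$, so $\|p\|\le(1+2B)|p(w)|$.

Call $\lambda$ *exceptional* for the neuron if two of the three numbers
$$\|p_0\|,\qquad\lambda\|p_1\|,\qquad\lambda^2\|p_2\|\tag{4}$$
are nonzero and have ratio in the open interval $(1/K,K)$. Between distinct scales, each such ratio changes by a factor of at least $R=K^2$. Hence at most three scales are exceptional.

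Call the test *generic* if, for every neuron, the scale $\lambda$ is not exceptional, and the sets $U$, $V$, $\{z_0,z_1\}$ contain no exceptional integer for $p_0$, $p_1$, $p_2$ respectively. By a union bound, the test fails to be generic with probability at most
$$m\cdot\frac{3+2+2+1}{M}=\frac12 .$$

*Step 2: the form of $f$ on a generic test.* Fix a generic test. For $u\in U$, $v\in V$, $z\in\{z_0,z_1\}$ and $\rho\in\{1,T\}$, put
$$\bar f(u,v,z,\rho)=\tfrac12\big[f(x(u,v,z,\lambda,\rho))+f(x(u,v,z,\lambda,-\rho))\big].$$
We claim that
$$\bar f(u,v,z,\rho)=F(u,v)+G(u,v)+\rho E(z)\tag{5}$$
for some functions $F,G,E$, where $F(u,\cdot)$ is affine for each $u\in U$ and $G(\cdot,v)$ is affine for each $v\in V$.

Functions of this form make up a linear space containing the constants, so it suffices to treat one neuron $\sigma(a)$. Let $X$ be the largest of the numbers (4). If $X=0$, the neuron vanishes. Otherwise the other two numbers are at most $X/K$. By (3), the term of (2) that corresponds to $X$ has absolute value at least $X/(3B)$. The other two terms together have absolute value at most $2TX/K=X/(6B)$. The dominant term therefore determines the sign of $a$, for both $\rho$ and $-\rho$. There are three cases.

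- If $p_0$ dominates, the average is $\mathbf 1[p_0(u)>0]\,\big(p_0(u)+\lambda p_1(v)\big)$. This is affine in $v$.
- If $p_1$ dominates, the average is $\mathbf 1[p_1(v)>0]\,\big(p_0(u)+\lambda p_1(v)\big)$. This is affine in $u$.
- If $p_2$ dominates, the neuron is active at exactly one of the two points. The average is $\frac12\big(p_0(u)+\lambda p_1(v)\big)+\frac12\rho\lambda^2|p_2(z)|$.

Each case has the form (5), which proves the claim.

*Step 3: a generic test contains a mistake.* Suppose that $f$ classifies all test points correctly. Points that differ only in the sign of $\rho$ have the same label, so $\bar f$ also has the correct signs. Put
$$A=F+G+E(z_1),\qquad\Delta=E(z_1)-E(z_0).$$
On the staircase, the labels at $z_1$ and $z_0$ give
$$0\le A<\Delta\quad\text{on }U_i\times V_j,\text{ for every staircase cell }(i,j).\tag{6}$$
Choose $w_+\in U_N\times V_0$ and $w_-\in U_0\times V_N$. The corner labels give
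$$A(w_+)-E(z_1)+TE(z_0)\ge0,\qquad A(w_-)-E(z_1)+TE(z_1)<0 .$$
Subtracting, we obtain
$$A(w_+)-A(w_-)>T\Delta .\tag{7}$$

Call a function *bi-affine* if it lies in the span of $1,u,v,uv$. Since $|U_i|=2$ and $F$ is affine in $v$, there is a bi-affine $F_i$ that equals $F+E(z_1)$ on $U_i\times V$. Likewise there is a bi-affine $G_j$ that equals $G$ on $U\times V_j$. Then $Q_{i,j}=F_i+G_j$ equals $A$ on $U_i\times V_j$.

A bi-affine function is the Lagrange interpolant of its four values on $U_i\times V_j$. The nodes are distinct integers in $[1,B]$, so each of the four basis functions has absolute value at most $B^2$ on $[1,B]^2$. By (6),
$$|Q_{i,j}|\le4B^2\Delta\quad\text{on }[1,B]^2,\text{ for every staircase cell }(i,j).$$
Because $Q_{i,j}=F_i+G_j$, we have the identities
$$Q_{N,0}=\sum_{i=1}^NQ_{i,i-1}-\sum_{i=1}^{N-1}Q_{i,i},\qquad Q_{0,N}=\sum_{i=0}^NQ_{i,i}-\sum_{i=1}^NQ_{i,i-1}.$$
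Their right-hand sides contain $4N$ staircase terms in total. Therefore
$$A(w_+)-A(w_-)=Q_{N,0}(w_+)-Q_{0,N}(w_-)\le16NB^2\Delta=T\Delta,$$
which contradicts (7).

*Step 4: counting mistakes.* Every point of every block is a test point with probability
$$\frac1M\cdot\frac2M\cdot\frac2M\cdot\frac1M=\frac4{M^4}.$$
By Steps 1 and 3, the expected number of misclassified test points is at least $\frac12$. So $f$ misclassifies at least $M^4/8$ points. Each block has at most $4M^4$ points, so the error fractions of the blocks sum to at least $\frac1{32}$. ∎

### C.2 Many independent copies

**Lemma 11.** Let $n\ge6$ and $k\ge8$, and put $n'=\lfloor n/6\rfloor$ and $k'=\lfloor(k+2)/10\rfloor$. For all $N\ge2$ and $m\ge1$, the pair $(\mathbb C_{n,k},\mathbb C_{n,m})$ has an $(n'k',N,2N+2,\frac1{32})$-star.

**Proof.** Write the first $6n'$ coordinates of $\xi\in\mathbb R^n$ as $(x^1,t_1,\dots,x^{n'},t_{n'})$, with $x^a\in\mathbb R^5$ and $t_a\in\mathbb R$. Call $t(\xi)=\sum_at_a$ the *level* of $\xi$.

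For each $(a,\ell)\in[n']\times[k']$, embed the star of Theorem 8 by setting $x^a=x$, $t_a=\ell$, and all other coordinates to zero. These copies are disjoint. Each embedding is affine, so a network of width $m$ on $\mathbb R^n$ restricts to a network of width $m$ on each copy. Property 2 follows.

For Property 1, fix indices $i_{a,\ell}\in[N]$. The eight output weights in (1) do not depend on $i$, so we may write
$$f_{i_{a,\ell}}(x)=\sum_{j=1}^8c_j\,\sigma\big(\langle w_{a\ell j},x\rangle+\theta_{a\ell j}\big).$$
Define affine functions on $\mathbb R^n$ by
$$A_{\ell j}(\xi)=H\,(t(\xi)-\ell)+\sum_{a=1}^{n'}\Big(\langle w_{a\ell j},x^a\rangle+\frac{\theta_{a\ell j}\,t_a}{\ell}\Big),\qquad P_\ell=\sum_{j=1}^8c_jA_{\ell j}.$$
On copy $(a,\ell)$, the sum $\sum_jc_j\sigma(A_{\ell j})$ equals $f_{i_{a,\ell}}$. The copies are finite, so for large $H$ this sum equals $0$ on all copies of lower level and $P_\ell$ on all copies of higher level.

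For each $\ell<k'$, add the two neurons
$$\sigma\big(H'(t-\ell-\tfrac12)\big)-\sigma\big(H'(t-\ell-\tfrac12)+P_\ell\big).$$
For large $H'$, they contribute $0$ on copies of level at most $\ell$ and $-P_\ell$ on the others.

Summing over $\ell$ gives a network that equals $f_{i_{a,\ell}}$ on every copy $(a,\ell)$. Its width is $8k'+2(k'-1)\le k$. ∎

### C.3 Proof of Theorem 7

Since $\mathbb C_{n,k}\subseteq\mathbb C_{n,m}$, the upper bound follows from Lemma 4.

For $\varepsilon<1/8$ and $\delta<1/100$, every learner for a class of VC dimension $d\ge2$ needs $\Omega\big(\frac d\varepsilon+\frac1\varepsilon\log\frac1\delta\big)$ examples (Blumer et al., 1989; Ehrenfeucht et al., 1989). With Lemma 4, this gives
$$\mathcal M(\mathbb C_{n,k},\mathbb C_{n,m};\varepsilon,\delta)=\Omega\left(\frac{nk}\varepsilon\log k+\frac1\varepsilon\log\frac1\delta\right).\tag{8}$$
If $\varepsilon>2^{-13}$, then $\log(k/\varepsilon)=O(\log k)$ and we are done.

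Otherwise let $N=\lfloor1/(1024\varepsilon)\rfloor-1$, so that $N\ge\max\{7,\,1/(2048\varepsilon)\}$. Take the star of Lemma 11. It has $q=n'k'\ge nk/240$, $L=2N+2$ and $\gamma=\frac1{32}$, and so
$$\frac\gamma{16L}=\frac1{1024(N+1)}\ge\varepsilon .$$
Since $\delta<\frac17$, Lemma 3 yields
$$\mathcal M(\mathbb C_{n,k},\mathbb C_{n,m};\varepsilon,\delta)>\frac12\,q(N+1)\ln N=\Omega\left(\frac{nk}\varepsilon\log\frac1\varepsilon\right).$$
Averaging this bound with (8) gives the claimed lower bound, with constants independent of $m$. ∎
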